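# A Cauchy–Schwarz proof of a free parametrization of incrementally $L_2$-bounded networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Massai, Saccani, Furieri and Ferrari-Trecate on networks of discrete-time nonlinear operators. The theorem concerns a well-posed, static linear interconnection of sub-operators, each of which can be freely parametrized with any prescribed incremental $L_2$ gain. It gives explicit local gains under which the network meets a prescribed gain bound for all real values of the parameters. The original argument uses a matrix inequality, two Schur complements and Gershgorin's theorem. We replace all of these by one Cauchy–Schwarz estimate on the rows of the coupling equation, and obtain the same parametrization with no additional assumption. The estimate also shows that well-posedness is automatic when the local storage functions vanish on pairs of equal states.

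## I. Introduction

A model of a networked system is naturally built from one trainable operator per subsystem. Gain bounds on these operators do not by themselves bound the gain of the model, since feedback among stable components can be unstable. The local gains must be matched to the strength of the coupling. For gradient-based training, it is convenient to build this matching into the parametrization, so that no constraint remains to be enforced.

Massai, Saccani, Furieri and Ferrari-Trecate [1, Thm. 1] achieved this with a formula involving the absolute row and column sums of the coupling matrix. In this paper we show that their formula can be read directly from the coupling equation. A row sum bounds how much one input can collect, and a column sum bounds how much one output is reused.

*Related works:* Certifying a network through a weighted sum of local storage functions is a classical idea [2]–[4]. In [1], this idea is turned into a matrix inequality, following [4]. Two Schur complements then bring that inequality into a form to which Gershgorin's theorem applies. The sequel [5] allows more general routing of the external signals, again using Schur complements and Gershgorin's theorem. The recent work [6] develops plug-and-play variants, which also pass through a matrix inequality. We have not examined how [6] verifies that inequality, so our comparison of proof steps is with [1] and [5].

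The estimate we use is also classical: it is the Cauchy–Schwarz argument behind Schur's test for the norm of a matrix [7]. The same normalization by row and column sums underlies the diagonal preconditioners of Pock and Chambolle [8]. A weighted version is used in [9, Lemma B.2] to show that block maps are contractions, much as in Remark 2 below.

*Contributions:* We observe that the gains of [1] are the normalization that a weighted Schur test assigns to the coupling equation, once the exogenous input is treated as one more term in each row. Under the standing assumptions of [1], namely local free parametrizations and a well-posed loop, this reduces the theorem to a scalar inequality and a summation. No matrix is inverted, no eigenvalue is located, and the only outside fact needed is the Cauchy–Schwarz inequality. The theorem is due to [1], and our contribution is the proof.

## Notation

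The Euclidean norm is $\|\cdot\|$. For a stacked vector $v$, we write $v_i$ for the block belonging to sub-operator $i$ and $v_{[j]}$ for the $j$-th scalar entry. The entries of a matrix $M$ are $M_{[jk]}$. Given two signals $v$ and $\hat v$, we set $\Delta v=v-\hat v$. The time argument $t$ is usually omitted, and $x^+$ stands for $x(t+1)$.

## II. Preliminaries

An operator with parameter $\theta$ is a discrete-time system

$$
\Sigma_\theta:\qquad x^+=f_\theta(x,u),\qquad y=h_\theta(x,u), \tag{1}
$$

whose initial state and input sequence are arbitrary.

**Definition 1** (see [1]). The operator $\Sigma_\theta$ has *incremental $L_2$ gain* $\gamma$, or $L_{i2}$-gain $\gamma$, if there is a storage function $V\ge 0$ with $V(0,0)=0$ such that any two trajectories satisfy, at every time,

$$
V(x^+,\hat x^+)-V(x,\hat x)\le \gamma^2\|\Delta u\|^2-\|\Delta y\|^2 . \tag{2}
$$

**Definition 2** (see [1]). A *free parametrization* of a set $\Phi$ is a map from a whole Euclidean space into $\Phi$.

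As in [1], the number $\gamma$ need not be the least possible one, and a parametrization need not be onto.

## III. Setting, Models, and Problem Formulation

Take $N$ sub-operators $\Sigma_{\theta_i}$ of the form (1), with states $x_i$, inputs $u_i$ and outputs $y_i$. Stack these into $x$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$, and stack the parameters and output maps into $\theta$ and $h_\theta$. For an arbitrary matrix $M\in\mathbb R^{m\times p}$, the coupling

$$
u=My+d,\qquad e=y \tag{3}
$$

defines the network $\Sigma^M_\theta$, with input $d$ and output $e$. We keep the following standing assumptions of [1].

**Assumption 1** (local parametrizations). For each $i$ there is a map $\psi_i$ such that $\Sigma_{\psi_i(\xi_i,\gamma)}$ has $L_{i2}$-gain $\gamma$ for all $\xi_i\in\mathbb R^{q_i}$ and $\gamma>0$.

**Assumption 2** (well-posedness). For the parameters considered, the equation $y=h_\theta(x,My+d)$ has exactly one solution $y$ for each $x$ and $d$.

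Recurrent Equilibrium Networks [10] are an example of a model class satisfying Assumption 1.

**Problem 1.** Given $\gamma_M>0$, construct a free parametrization of

$$
\Phi_{\gamma_M}=\{\theta \mid \Sigma^M_\theta \text{ has } L_{i2}\text{-gain } \gamma_M\}.
$$

## IV. Main Results

Let $\mathcal N_{u_i}$ and $\mathcal N_{y_i}$ be the sets of indices of $u$ and $y$ that belong to sub-operator $i$. The largest absolute row and column sums of $M$ over these sets are

$$
r_i=\max_{j\in\mathcal N_{u_i}}\sum_{k}|M_{[jk]}|,\qquad
c_i=\max_{k\in\mathcal N_{y_i}}\sum_{j}|M_{[jk]}| . \tag{4}
$$

The coupling enters the proof only through the following form of Schur's test.

**Proposition 1.** *If $\gamma_M>0$ and the vectors $u,y,d$ satisfy $u=My+d$, then*

$$
\sum_{i}\frac{\|u_i\|^2}{r_i+\gamma_M^{-2}}\;\le\;\sum_{i}c_i\|y_i\|^2+\gamma_M^2\|d\|^2 . \tag{5}
$$

*Proof.* Let $j\in\mathcal N_{u_i}$. The Cauchy–Schwarz inequality, applied to $u_{[j]}=\sum_k M_{[jk]}y_{[k]}+\gamma_M^{-1}\cdot\gamma_M d_{[j]}$, gives

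$$
u_{[j]}^2\le\Big(\sum_k|M_{[jk]}|+\gamma_M^{-2}\Big)\Big(\sum_k|M_{[jk]}|\,y_{[k]}^2+\gamma_M^2d_{[j]}^2\Big). \tag{6}
$$

The first factor is at most $r_i+\gamma_M^{-2}$. Divide by this number and sum over all rows $j$. On the right, each $y_{[k]}^2$ with $k\in\mathcal N_{y_i}$ receives the coefficient $\sum_j|M_{[jk]}|\le c_i$. ∎

The theorem now follows by adding the local dissipation inequalities.

**Theorem 1** ([1, Thm. 1]). *Let Assumptions 1 and 2 hold, let $\gamma_M>0$, and define*

$$
\nu_i(z)=\sqrt{\frac{1}{1+c_i+z^2}}\;\sqrt{\frac{\gamma_M^2}{r_i\gamma_M^2+1}},\qquad z\in\mathbb R. \tag{7}
$$

*For all $\xi_i\in\mathbb R^{q_i}$ and $z_i\in\mathbb R$, the choice $\theta_i=\psi_i(\xi_i,\nu_i(z_i))$, $i=1,\dots,N$, gives $\theta\in\Phi_{\gamma_M}$. Hence $\Phi_{\gamma_M}$ is non-empty, and $(\xi,z)\mapsto\theta$ is a free parametrization of it.*

*Proof.* Put $\alpha_i=1+c_i+z_i^2$, so that (7) reads $\alpha_i\nu_i(z_i)^2=1/(r_i+\gamma_M^{-2})$. By Assumption 1, sub-operator $i$ satisfies (2) with gain $\nu_i(z_i)>0$ and some storage function $V_i$. The function $V=\sum_i\alpha_iV_i$ is non-negative, and $V(0,0)=0$.

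Any two trajectories of the network satisfy $\Delta u=M\Delta y+\Delta d$. Using first (2) for each sub-operator and then (5) for the increments, we get

$$
\begin{aligned}
V(x^+,\hat x^+)-V(x,\hat x)
&\le\sum_i\frac{\|\Delta u_i\|^2}{r_i+\gamma_M^{-2}}-\sum_i\alpha_i\|\Delta y_i\|^2\\
&\le\gamma_M^2\|\Delta d\|^2-\sum_i(\alpha_i-c_i)\|\Delta y_i\|^2\\
&\le\gamma_M^2\|\Delta d\|^2-\|\Delta e\|^2 ,
\end{aligned} \tag{8}
$$

because $\alpha_i-c_i\ge1$ and $e=y$. ∎

The proof is complete. The remarks below relate it to earlier work and record two by-products.

**Remark 1** (comparison with [1]). Formula (7) is the one in [1], where $\nu_i$ is written $\nu$ and the set $\mathcal N_{y_i}$ also appears as $\mathcal N_{p_i}$. We did not need the $V_i$ to be positive definite or differentiable. The matrix inequality of [1] is recovered as well: it states that the first right-hand side in (8) is at most the last, for all $\Delta y$ and $\Delta d$.

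The first Schur complement in [1] inverts a diagonal matrix with entries $\gamma_M^2-\alpha_i\nu_i(z_i)^2$. Such an entry vanishes when $r_i=0$, as for the first element of a cascade. The proof above needs no separate treatment of this case.

**Remark 2** (well-posedness). Suppose that $V_i(x_i,x_i)=0$ for all $i$ and $x_i$, as holds for quadratic forms in $\Delta x_i$. Then Assumption 2 holds automatically for the parameters of Theorem 1.

To see this, fix $x$ and $d$ and set $F(y)=h_\theta(x,My+d)$. Given any $y$ and $\hat y$, put $u=My+d$ and $\hat u=M\hat y+d$. Apply (2) to two trajectories of sub-operator $i$ that start at $x_i$ with first inputs $u_i$ and $\hat u_i$. Since $V_i\ge0$ and $V_i(x_i,x_i)=0$, this gives $\|F_i(y)-F_i(\hat y)\|\le\nu_i(z_i)\|\Delta u_i\|$. As $\Delta u=M\Delta y$, Proposition 1 yields

$$
\sum_i\alpha_i\|F_i(y)-F_i(\hat y)\|^2\le\sum_ic_i\|\Delta y_i\|^2\le\Big(\max_i\frac{c_i}{\alpha_i}\Big)\sum_i\alpha_i\|\Delta y_i\|^2 .
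$$

Because $c_i<\alpha_i$, the map $F$ is a contraction in a weighted Euclidean norm. By Banach's fixed-point theorem, $y=F(y)$ has exactly one solution.

**Remark 3** (other routings). The same argument handles a well-posed coupling $u=My+Bd$, $e=Cy$, where $\|Bd\|\le\|d\|$ and $\|Cy\|^2\le\sum_i\ell_i\|y_i\|^2$ for all $d$ and $y$, with constants $\ell_i\geq 0$. Let $b_j=1$ if row $j$ of $B$ is nonzero, and $b_j=0$ otherwise. The network has $L_{i2}$-gain $\gamma_M$ whenever the local gains $\gamma_i$ and some weights $\alpha_i$ satisfy

$$
\alpha_i\ge \ell_i+c_i,\qquad
\alpha_i\gamma_i^2\Big(\sum_k|M_{[jk]}|+b_j\gamma_M^{-2}\Big)\le1 \tag{9}
$$

for all $i$ and all $j\in\mathcal N_{u_i}$.

Indeed, (6) holds with $Bd$ in place of $d$ and $b_j\gamma_M^{-2}$ in place of $\gamma_M^{-2}$, since the exogenous term is absent when $b_j=0$. Applying it to increments, multiplying by $\alpha_i\gamma_i^2$ and summing gives

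$$
\sum_i\alpha_i\gamma_i^2\|\Delta u_i\|^2\le\sum_ic_i\|\Delta y_i\|^2+\gamma_M^2\|\Delta d\|^2 .
$$

We conclude as in (8), using $\sum_i(\alpha_i-c_i)\|\Delta y_i\|^2\ge\|\Delta e\|^2$. With signals in place of increments, the same lines prove the statement for ordinary $L_2$ gains. The routings and parameter choices in [6, Thm. 1] satisfy these conditions, so the gain bound for that neighbor-based parametrization follows too.

## V. Numerical Example

The argument can be followed by hand on the three-tank topology of [1]. It has three scalar outputs and the inputs

$$
u_1=(y_3+d_{[1]},\;d_{[2]}),\qquad u_2=y_1+d_{[3]},\qquad u_3=y_2+d_{[4]} .
$$

Here $r_i=c_i=1$ for all $i$. Take $\gamma_M=1$ and $z_i=0$, so that $\alpha_i=2$ and every local gain is $1/2$. On the coupled rows, (6) is just $(a+b)^2\le2(a^2+b^2)$. Summing over the rows gives $\tfrac12\|u\|^2\le\|y\|^2+\|d\|^2$, and (8) becomes

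$$
V(x^+,\hat x^+)-V(x,\hat x)\le\tfrac12\|\Delta u\|^2-2\|\Delta y\|^2\le\|\Delta d\|^2-\|\Delta e\|^2 .
$$

The bound is attained in this example. Let each sub-operator be the static map that returns half of its first input. The constant input $d=(1,0,1,1)$ produces $e=(1,1,1)$, while $\hat d=0$ produces $\hat e=0$. Thus $\|\Delta e\|=\|\Delta d\|$ at every time.

## VI. Conclusions

Under the assumptions of [1], the free parametrization found there follows from one Cauchy–Schwarz estimate and a weighted sum of storage functions. The proof also explains the formula. The factor $r_i+\gamma_M^{-2}$ comes from the rows of the coupling equation. In the weight $\alpha_i=1+c_i+z_i^2$, the term $1$ accounts for the performance output, $c_i$ accounts for the reuse of $y_i$ inside the network, and $z_i^2$ is free slack. Since the parametrization is unchanged, so is its conservatism.
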